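# A STAIRCASE LAW FOR THE MEMORIZATION CAPACITY OF BATCH-AWARE MIXTURE-OF-EXPERTS ROUTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Batch-aware routing limits the memory traffic of a Mixture-of-Experts (MoE) layer by loading only $k$ of its $N$ experts for a batch of $n$ tokens. Unlike pruning, it keeps every expert. We ask how much of this pool remains usable. Suppose each expert holds $P$ bits, each token uses at most $v$ experts, and the layer must recall a fraction $\alpha$ of random queries. For fixed $\alpha$, $n/k$ and $v$, we prove that the number of facts it can store is

$$\Theta\big(kP\,(N/k)^{1/r}\big),\qquad r=\lceil \alpha n/k\rceil .$$

Capacity falls in steps as the batch grows, and reaches that of static pruning at $n=\Theta(k\log(N/k))$. The upper bound holds for every router and every encoding of the facts across experts. Away from the step boundaries, a sum-pooled linear router with two-layer ReLU experts attains it. In contrast, if tokens choose their experts independently of the batch and unloaded choices are dropped, capacity saturates at $\Theta(kP\,v^{1/(r-1)})$ for $r\ge2$, however large the pool is.

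## 1 INTRODUCTION

One reason to use a sparse MoE is that its ability to memorize grows with its total size, although each token touches few parameters (Jelassi et al., 2025). In batched inference, however, every expert requested by some token must be loaded. Batch-Aware Hierarchical Routing (BAR) (Anonymous, 2027) caps this cost by having a second router pick $k$ experts for the whole batch. Its stated advantage over static pruning is that different batches can draw on different parts of the pool.

The existing analysis does not measure this advantage. It treats a task with two discriminative patterns, for which two experts suffice. When a batch contains unrelated queries to a large body of facts, the queries compete for the $k$ slots. This leads to our question: *if only $k$ experts may be loaded per batch, what are the other $N-k$ worth?*

The main difficulty is that experts need not store facts separately. A fact may be recoverable from a combination of experts and from none of them alone. Since there are $\binom Nk$ combinations, such codes might serve far more batches than plain copies do. We show that they cannot improve the scaling exponent. Our contributions are as follows.

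1. **A tight capacity law.** The pool is worth $k(N/k)^{1/r}$ experts. Once $\alpha n/k$ exceeds one, this is at most $\sqrt{kN}$. The bound is tight up to constants for bounded $v$, and for every $v$ when $N\ge k\,\mathrm{polylog}(k)$.

2. **Optimality of sum-pooled linear routing.** BAR scores each expert separately, using only the sum of the token embeddings. Such scores can nevertheless coordinate the selected experts well enough to attain the optimal order.

3. **A separation between token-level rules.** Anonymous (2027) analyzes an expert-choice rule and runs most experiments with a token-choice rule that drops unloaded experts. The first attains the law. The capacity of the second is bounded independently of $N$. Applying the batch mask before the token-level selection removes this loss.

### 1.1 Related Works

**Batch-aware routing and MoE memorization.** Several methods reduce the experts loaded per batch by selecting or re-routing among those of a trained model (Gupta et al., 2024; Oncescu et al., 2025; Vankov et al., 2026; Abbasi et al., 2026). Static pruning removes experts permanently (Chowdhury et al., 2024). We optimize over the contents of the experts as well as the routing. The memorization results of Jelassi et al. (2025) and Wong et al. (2026) impose no budget on the experts loaded by a batch.

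**Indexability and data structure lower bounds.** The closest results concern retrieving sets of records from disk blocks that hold verbatim copies. In that model, the set workloads of Hellerstein et al. (2002) show that saving even one read requires quadratic space, which is the first step of our staircase. Goswami et al. (2020, Lemma 2.3) prove, in our notation, $M=O(kP\,N^{k/n})$ for retrieving every set of $n$ out of $M$ records. Our bound allows arbitrary encodings, errors and random queries. It also has the sharp exponent: at $n=3k/2$ and full recall, the exponent $2/3$ becomes $1/2$.

The proof uses the Kahn–Kalai theorem of Park & Pham (2024). It also borrows random sampling of memory cells (Katz & Trevisan, 2000), free access to a small set of useful cells (Pătraşcu & Viola, 2010), and the counting of fragments through their union with a random set (Alweiss et al., 2021; Park & Pham, 2024). The new ingredient is a decomposition of any selected expert set into clusters that can be counted.

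## 2 Batch-Aware Routing with Overlapping Experts

### 2.1 Existing Routing Rules

Let $x=(x_1,\dots,x_n)$ be a batch with embeddings $\phi(x_j)$. BAR loads the set $J_{\rm S}(x)$ of the $k$ experts with the largest scores

$$g^{(s)}(x)=\textstyle\sum_{j=1}^n\langle w_{\rm S}^{(s)},\phi(x_j)\rangle. \tag{1}$$

Token $j$ is processed by a set $T_j\subseteq J_{\rm S}(x)$. Its output combines the expert outputs $f_s(\phi(x_j))$, $s\in T_j$, with positive softmax gates. We read the sign of this output as the prediction, with $\mathrm{sign}(0)=0$. We compare three rules for $T_j$, each based on linear token-level scores.

**Dropping:** each token selects its top $v$ experts $J_{\rm T}(x_j)$ from the whole pool, and $T_j=J_{\rm S}(x)\cap J_{\rm T}(x_j)$ (Anonymous, 2027, Eq. (7)).

**Expert choice:** each loaded expert selects a fixed number of its top-scoring tokens (Anonymous, 2027, Eq. (8)).

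**Re-routing:** each token selects its top $v$ experts within $J_{\rm S}(x)$.

### 2.2 Our Expert Layout

If $\alpha n>k$, loaded experts must serve several unrelated queries at once. To arrange this, split the facts into $G$ groups and each group into shards. Give one expert to every set of $r$ shards in a group. This is a grouped version of the standard idea of storing all $r$-subsets (see Goswami et al., 2020).

Given $n'$ tokens, cut those in each group into *blocks* of size $r$, leaving at most one shorter block per group. One expert can serve each block. The $k$ largest blocks, or all blocks if there are fewer than $k$, contain at least

$$\min\{rk,\ n'-(G-1)(r-1)\} \tag{2}$$

tokens. Indeed, either there are $k$ full blocks, or only short blocks are omitted, and at most $G-1$ of them.

## 3 Theoretical Capacity Guarantees

### 3.1 Key Theoretical Insights

**(I1). The number of queries served per loaded expert is effectively an integer (Lemma 2, Theorem 1).** With verbatim copies, serving more than $(r-1)k$ queries forces some expert to serve $r$ of them. With codes, no query need belong to any one expert. The same threshold nevertheless applies.

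**(I2). The batch sum suffices for optimal selection (Theorem 2).** Linear scores can pick one expert per block while rarely picking any other.

**(I3). Dropping limits useful redundancy (Theorem 3).** A large pool helps because each fact can be obtained in many ways. A list of $v$ experts chosen independently of the batch leaves few such ways.

### 3.2 Problem Setup

**(a) Data model:** There are $M$ keys with independent uniform labels $y_1,\dots,y_M\in\{\pm1\}$. The tokens $x_1,\dots,x_n$ are independent uniform keys, independent of the labels.

**(b) Network architecture:** Training is an arbitrary map from the labels to expert parameters $\theta_1,\dots,\theta_N\in\{0,1\}^P$ and resident parameters $\theta_0\in\{0,1\}^{P_0}$. The latter include trained routers and shared experts. Weights that do not depend on the labels are not counted.

**(c) Routing:** A *layer* chooses a set $J_{\rm S}(x)$ of at most $k\le N$ experts and sets $T_j\subseteq J_{\rm S}(x)$ of size at most $v$, as arbitrary functions of $(x,\theta_0)$. It outputs $\hat y_j\in[-1,1]$, an arbitrary function of $(x,\theta_0,\theta_{T_j})$. Taking $v=k$ removes the token-level restriction. A *dropping layer* also satisfies $T_j\subseteq J_{\rm T}(x_j)$, where $J_{\rm T}(i)$ has size at most $v$ and depends only on $(i,\theta_0)$.

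**(d) Recall:** The recall is $\frac1n\sum_j\mathbb E[\hat y_j\,y_{x_j}]$. If the layer always answers correctly or outputs zero, this is the expected fraction answered. Randomization does not help, since the best seed can be fixed.

Let $M^*$ be the largest $M$ for which some layer with $P_0\le kP$ has recall at least $\alpha$. If only $N'$ experts are ever loaded, subadditivity of entropy and Pinsker's inequality bound the recall by $\sqrt{2(P_0+N'P)/M}$. Storing disjoint sets of labels matches this order. Thus, for fixed $\alpha$, static pruning has capacity $\Theta(kP)$, and $M^*=\Theta(NP)$ when $\alpha n\le k$.

### 3.3 Formal Capacity Results

Two lemmas lead to the upper bound. They use the following parameters.

**Condition 1.** $r\ge2$ is an integer, $\gamma>0$, and the recall is at least $(r-1)k/n+\gamma$. Put

$$t=r-1,\quad \varepsilon=\frac1{\lceil30/\gamma\rceil},\quad p=\frac{2P}{\varepsilon^2M},\quad\lambda=\frac{30np}{t},\quad\Lambda=K\log_2(2v),$$

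where $K\ge1$ is the universal constant in Appendix A. Note that $tk<n$ and $\gamma/31\le\varepsilon\le\gamma/30$.

An *up-set* is a family of subsets of $[N]$ closed under taking supersets. It has *rank* at most $v$ if its minimal members have size at most $v$. It is *$v$-local* if membership depends only on the intersection with some set of at most $v$ experts. A random up-set $\mathcal F$ is *limited* if

$$\mathbb P[S\in\mathcal F]\le\varepsilon+p|S|\qquad\text{for all }S\subseteq[N].$$

For independent copies $\mathcal F_1,\dots,\mathcal F_n$, define

$$V(\mathcal F)=\mathbb E\max_{|S|\le k}\#\{j:S\in\mathcal F_j\}.$$

**Lemma 1** (Recall yields a limited up-set). *Assume Condition 1 and $M\ge2(P_0+1)/\varepsilon^4$. There is a limited random up-set of rank at most $v$ with $V(\mathcal F)\ge tk+28\varepsilon n$. For a dropping layer it can be taken $v$-local.*

Here $\mathcal F$ consists of the expert sets that are informative about a random key. The next lemma is purely combinatorial.

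**Lemma 2** (Combining experts does not beat the integer threshold). *A limited random up-set satisfies $V(\mathcal F)\le tk+26\varepsilon n$ in each of these cases:*

*(i) it has rank at most $v$, and $\lambda\le\frac\varepsilon6(\Lambda N/k)^{-1/r}$;*

*(ii) it has rank at most $v$, $N/k\ge\Lambda^{2/\varepsilon}$, and $\lambda\le\frac\varepsilon6(N/k)^{-1/r}$;*

*(iii) it is $v$-local, and $\lambda\le\frac\varepsilon6v^{-1/t}$.*

**Theorem 1** (Capacity bound for every router and encoding). *Under Condition 1, for a universal constant $C$,*

$$M\le C\gamma^{-4}\Big(P_0+\frac{nP}{r}\Big(\frac{\Lambda N}{k}\Big)^{1/r}\Big). \tag{3}$$

*If $N/k\ge\Lambda^{62/\gamma}$, the factor $\Lambda$ can be deleted.*

*When $P\ge\log_2N$, the same statements hold with $v=k$ for a network that reads at most $k$ experts adaptively, provided it always outputs $\hat y_j\in\{0,y_{x_j}\}$.*

In the adaptive case, each choice of expert and each output may depend on everything already read. This covers error-free networks of any depth, with $N$ and $k$ summed over layers.

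**Theorem 2** (Matching constructions). *Let $0<\alpha<1$ and $r=\lceil\alpha n/k\rceil\ge2$.*

*(i) If $P\ge r$, a layer with $P_0=0$ and $v=1$ has recall at least $\alpha$ with $M\ge\frac{1-\alpha}{11}\,kP(N/k)^{1/r}$.*

*(ii) Suppose $\alpha n/k$ is not an integer. There is $c>0$, depending only on $\alpha$ and $n/k$, such that for $P,\,N/k\ge1/c$, BAR has recall at least $\alpha$ with $P_0=0$ and $M\ge c\,kP(N/k)^{1/r}$. It uses the router (1), two-layer ReLU experts, and either expert choice with $r$ tokens per expert or re-routing with $v=1$.*

Together these theorems determine the capacity, and the batch size at which the pool stops helping.

**Corollary 1** (Staircase law). *Fix $\alpha\in(0,1)$ and $v$, and let $P\ge\lceil\alpha n/k\rceil$. For fixed $n/k$, uniformly in $N\ge k\ge1$,*

$$M^*=\Theta\big(kP\,(N/k)^{1/\lceil\alpha n/k\rceil}\big).$$

*Over all $n\ge2k/\alpha$, we have $M^*=O(kP)$ if and only if $n=\Omega(k\log(N/k))$.*

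Under dropping, the pool stops helping even at a fixed batch size.

**Theorem 3** (Dropping saturates). *Under Condition 1, every dropping layer satisfies*

$$M\le C\gamma^{-4}\Big(P_0+\frac{nP}{r}\,v^{1/(r-1)}\Big), \tag{4}$$

*regardless of $N$. In the setting of Theorem 2(ii), if $v\ge1/c$ and $N\ge kv^{r/(r-1)}$, BAR with dropping has recall at least $\alpha$ with $M\ge c\,kP\,v^{1/(r-1)}$.*

## 4 Implications and Scope

**The order of the two selections matters.** Table 1 compares the rules. On the step $r=2$, quadrupling the pool doubles the order of capacity under re-routing. Under dropping, the same gain requires doubling $v$.

Table 1: Order of capacity in units of $P$ bits, for a sufficiently large pool.

| Demand $\alpha n/k$ | Static pruning | Dropping | Expert choice or re-routing |
|---|---|---|---|
| in $(1,2)$ | $k$ | $kv$ | $k^{1/2}N^{1/2}$ |
| in $(2,3)$ | $k$ | $kv^{1/2}$ | $k^{2/3}N^{1/3}$ |
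| in $(3,4)$ | $k$ | $kv^{1/3}$ | $k^{3/4}N^{1/4}$ |

**Scope.** These are scaling laws for independent queries to incompressible facts. We report no experiments, and the constants are too large to predict accuracy at $N=64$. Correlated queries can be easier to serve, and a deep model's total budget can exceed its batch size. The constructions establish existence, and we do not show that gradient descent finds them. For unbounded $v$ and $N/k$ below a power of $\log v$, a factor $O((\log v)^{1/r})$ remains between the bounds.

## 5 Conclusion

Under a budget of $k$ experts per batch, a pool of $N$ experts stores as much as $k(N/k)^{1/r}$ freely accessible ones. Coding cannot improve this exponent, and a sum-pooled linear router attains it. Continued gains from a larger pool require that the experts available to a token adapt to its batch.

## A PRELIMINARIES

A *$\delta$-random set* contains each expert independently with probability $\delta$. For an up-set $\mathcal F$, write $\mathcal F/A=\{T\subseteq[N]:A\cup T\in\mathcal F\}$. This up-set increases with $A$, and its rank is at most that of $\mathcal F$.

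A family $\mathcal K$ *covers* $\mathcal F$ if every member of $\mathcal F$ contains a member of $\mathcal K$. We call $\mathcal F$ *$\rho$-small* if it has a cover of weight $\sum_{T\in\mathcal K}\rho^{|T|}\le1/2$.

**Kahn–Kalai theorem** (Park & Pham, 2024, Theorem 1.1). *There is a universal $K\ge1$ with the following property. Let $0<\delta\le1$ and $\Lambda=K\log_2(2v)$. If an up-set of rank at most $v$ is not $(\delta/\Lambda)$-small, a $\delta$-random set belongs to it with probability at least $1/2$.*

**Lemma 3** (A core with small marginal gains). *Let $b>0$, and suppose $0\le F(A)\le a+b|A|$ for all $A\subseteq[N]$. There is a set $Z$ with $F(Z)\le2a$ and $F(Z\cup A)-F(Z)\le2b|A|$ for all $A$.*

*Proof.* Let $Z$ maximize $F(Z)-2b|Z|$. This gives the second claim. Comparison with the empty set gives $0\le F(Z)-2b|Z|\le a-b|Z|$, so $F(Z)\le a+b|Z|\le2a$. □

## B SUPPORTING LEMMAS FOR THEOREM 1

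We describe how a set $A$ of experts can be extended to serve a token. An extension is either a *link*, which is unlikely to exist, or a *jump*, which uses many experts.

**Definition 1** (Link system). Let $0<\zeta\le z$ and $q=11p$. A $(z,\zeta)$-link system for $\mathcal F$ consists of an up-set $\mathcal L$ and families $\mathrm{Link}(A),\mathrm{Jump}(A)\subseteq2^{[N]}$ for each $A\subseteq[N]$. These objects are jointly distributed with $\mathcal F$ and satisfy:

(a) Let $A,R$ be disjoint with $R\notin\mathcal L$. If $A\cup R\in\mathcal L$, then $R$ contains a member of $\mathrm{Link}(A)$. If $A\cup R\in\mathcal F$, then $R$ contains a member of $\mathrm{Link}(A)\cup\mathrm{Jump}(A)$.

(b) The weights $w(A)=\mathbb E\sum_{T\in\mathrm{Link}(A)}z^{|T|}$ satisfy $w(A)\le q|A|$ and $z\sum_sw(\{s\})\le2\varepsilon$.

(c) Members of $\mathrm{Jump}(A)$ have size greater than $1/\varepsilon$, and $\mathbb E\sum_{T\in\mathrm{Jump}(A)}\zeta^{|T|}\le\varepsilon$.

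(d) $\mathbb P[\emptyset\in\mathcal L]\le12\varepsilon$.

A link may be the empty set. Every $(z,\zeta)$-link system is also a $(\zeta,\zeta)$-link system.

**Lemma 4** (Link systems for bounded rank). *Let $\mathcal F$ be limited with rank at most $v$, and let $pN\ge2\varepsilon$. It has a link system with $z=\varepsilon^2/(pN)$ and $\zeta=z/\Lambda$.*

*Proof.* Put $\delta=\varepsilon/(pN)$, and let $W$ be an independent $\delta$-random set, so that $\mathbb E\,p|W|=\varepsilon$. Define the up-set

$$\mathcal F^+=\{A:\mathcal F/A\text{ is not }(\delta/\Lambda)\text{-small}\}.$$

The Kahn–Kalai theorem gives

$$\mathbb P[A\in\mathcal F^+]\le2\,\mathbb P[A\cup W\in\mathcal F]\le4\varepsilon+2p|A|.$$

Let $\mathcal H(A)$ be the up-set generated by the sets $T$ with $|T|\le1/\varepsilon$ and $A\cup T\in\mathcal F^+$. It increases with $A$, and

$$F(A):=\mathbb P[W\in\mathcal H(A)]\le\mathbb P[A\cup W\in\mathcal F^+]\le6\varepsilon+2p|A|.$$

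Lemma 3 supplies a deterministic $Z$ with $F(Z)\le12\varepsilon$ and $F(Z\cup A)-F(Z)\le4p|A|$. Define:

- $\mathcal L=\{R:W\cup R\in\mathcal H(Z)\}$.
- $\mathrm{Link}(A)$ consists of the minimal members of $\{T:W\cup T\in\mathcal H(Z\cup A)\}$ that are not in $\mathcal L$.
- If $A\in\mathcal F^+$, then $\mathrm{Jump}(A)$ is empty. Otherwise, choose a cover $\mathcal K_A$ of $\mathcal F/A$ of minimum weight at $\rho=\delta/\Lambda$, and let $\mathrm{Jump}(A)$ consist of its members of size greater than $1/\varepsilon$.

Property (d) is the bound on $F(Z)$. Property (c) follows from $\zeta=\varepsilon\rho$.

**Proof of (a).** Since $R\notin\mathcal L$, no subset of $R$ lies in $\mathcal L$. Hence $R$ contains a link whenever

$$W\cup R\in\mathcal H(Z\cup A). \tag{5}$$

If $A\cup R\in\mathcal L$, take a generator of $\mathcal H(Z)$ inside $W\cup A\cup R$. Deleting $A$ from it proves (5).

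Now let $A\cup R\in\mathcal F$. If $A\in\mathcal F^+$, the empty generator proves (5). Otherwise $R$ contains some $T\in\mathcal K_A$. We claim that $A\cup T\in\mathcal F^+$. If not, $\mathcal F/(A\cup T)$ has a cover $\mathcal K'$ of weight at most $1/2$. Its members may be taken disjoint from $T$, because the minimal members of $\mathcal F/(A\cup T)$ are. Replacing $T$ in $\mathcal K_A$ by the sets $T\cup T'$, $T'\in\mathcal K'$, gives a lighter cover, a contradiction. So either $T$ is a jump or it proves (5).

**Proof of (b).** Condition on $\mathcal F$. A link $T$ is disjoint from $W$ by minimality, and $U=W\cup T$ lies in $\mathcal H(Z\cup A)\setminus\mathcal H(Z)$. Deleting any element of $T$ takes $U$ out of $\mathcal H(Z\cup A)$. Thus $T$ lies inside every generator of $\mathcal H(Z\cup A)$ contained in $U$. Given $U$, this confines $T$ to one set of size at most $1/\varepsilon$. Moreover,

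$$z^{|T|}\,\mathbb P[W=U\setminus T]\le(z/\delta)^{|T|}\,\mathbb P[W=U]=\varepsilon^{|T|}\,\mathbb P[W=U].$$

Summing over $T$ and $U$ and averaging over $\mathcal F$ gives

$$w(A)\le(1+\varepsilon)^{1/\varepsilon}\big(F(Z\cup A)-F(Z)\big)\le4ep|A|\le q|A|.$$

Finally, $z\sum_sw(\{s\})\le zNq=11\varepsilon^2\le2\varepsilon$. □

**Lemma 5** (Link systems for dropping). *A limited $v$-local $\mathcal F$ has a link system with $z=\zeta=\varepsilon/v$.*

*Proof.* Let $J$ be the random set of at most $v$ experts on which $\mathcal F$ depends. Let $W$ be an independent $z$-random set. It meets $J$ with probability at most $\varepsilon$, so

$$F(A):=\mathbb P[A\cup W\in\mathcal F]\le2\varepsilon+p|A|.$$

Take $Z$ from Lemma 3. Use no jumps, and set

$$\mathcal L=\mathcal F/Z,\qquad\mathrm{Link}(A)=\{T\subseteq J:A\cup T\in\mathcal L,\ T\notin\mathcal L\}.$$

Since $\mathcal F\subseteq\mathcal L$, property (a) holds with $T=R\cap J$. Property (c) is trivial, and (d) follows from $F(Z)\le4\varepsilon$.

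Given $J$ and $T\subseteq J$, we have $\mathbb P[W\cap J=T]\ge z^{|T|}(1-z)^v\ge z^{|T|}/2$. Therefore $w(A)\le2(F(Z\cup A)-F(Z))\le4p|A|$. The family $\mathrm{Link}(\{s\})$ is empty unless $s\in J$, so $z\sum_sw(\{s\})\le zv(1+z)^v\le2\varepsilon$. □

**Lemma 6** (Counting cascades). *Suppose $\mathcal F$ has a $(z,\zeta)$-link system and*

$$\lambda^t\le z/2,\qquad\lambda\le\tfrac\varepsilon6(\zeta/z)^{k/(\varepsilon n)}. \tag{6}$$

*Then $V(\mathcal F)\le tk+26\varepsilon n$.*

*Proof.* Give each token $j$ an independent copy of $\mathcal F$ together with its link system.

**Step 1: Decomposing a selected set.** Fix any $S$ with $|S|\le k$. Initially, token $j$ is *live* if $S\in\mathcal F_j$ and $\emptyset\notin\mathcal L_j$. We maintain a remainder $R$, initially $S$, and empty it by a sequence of *cascades*.

At time $0$, a cascade removes a *root* from $R$. The root is empty for the first cascade and a singleton for each later one. At time $\tau=1,2,\dots$, the cascade visits the token $j\equiv\tau\pmod n$. The *anchor* $A_\tau$ is the set of experts that this cascade removed at times $\tau-n,\dots,\tau-1$.

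If $j$ is live and $R\notin\mathcal L_j$, we retire $j$ and remove from $R$ a subset belonging to $\mathrm{Link}_j(A_\tau)$. During the first $n$ visits of the first cascade, we may use $\mathrm{Jump}_j(A_\tau)$ instead. The cascade stops after $n$ consecutive visits without a retirement. At that point $R\in\mathcal L_j$ for every live $j$. We start another cascade if $R\ne\emptyset$.

The required subset exists by (a). During the first $n$ visits of the first cascade, $A_\tau\cup R=S\in\mathcal F_j$. At any other visit, $A_\tau\cup R$ is the remainder at the previous visit to $j$ if $\tau>n$, and the remainder before the cascade if $\tau\le n$. In both cases it belongs to $\mathcal L_j$.

At the end $R=\emptyset$, so no token is live. There were at most $\varepsilon k$ jumps. Define the *surplus* of a cascade with $a$ removed experts and $b$ links as $(b-ta)_+$. Then

$$\#\{j:S\in\mathcal F_j\}\le\#\{j:\emptyset\in\mathcal L_j\}+\varepsilon k+tk+\text{total surplus}. \tag{7}$$

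**Step 2: Counting possible cascades.** A *record* lists a root of size at most one and steps $(\tau_i,T_i)$, each labelled link or jump. The times are positive, increasing and distinct modulo $n$. The root and the sets $T_i$ are pairwise disjoint. Jumps occur only if the root is empty and $\tau_i\le n$.

A record determines its anchors. Call it *valid* if each $T_i$ belongs to the indicated family, for its anchor, of the token visited at time $\tau_i$. Validity does not refer to $S$. Its probability is a product over steps, since the tokens are distinct. Links with empty anchor have probability zero by (b), and we ignore them.

Consider records with $a\ge1$ experts, $b$ links, a given root, and a given set $I$ of jump times. Number the experts $1,\dots,a$ in order of removal, breaking ties by index. For each link, mark one expert of its anchor. The *skeleton* is the set of $b$ pairs (number of the marked expert, token). There are at most $\binom{an}b$ skeletons.

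Given the skeleton, the earlier steps determine the time and kind of the next step. To see this, consider an unused pair whose expert has already been removed, at time $\sigma$. It designates the unique time in $(\sigma,\sigma+n]$ at which its token is visited. The next step occurs at the earliest of these designated times and the unused times in $I$. So only its set $T_i$ remains to be chosen.

Let $\xi=\zeta$ for an empty root and $\xi=z$ otherwise. For a step with anchor $A$ and set $T$, assign the factor

$$\xi^{|T|}\,\mathbb P[T\in\mathrm{Link}(A)]/|A|\qquad\text{or}\qquad\xi^{|T|}\,\mathbb P[T\in\mathrm{Jump}(A)],$$

according to its kind. Division by $|A|$ compensates exactly for the choice of mark. By (b) and (c), these factors sum over $T$ to at most $q$ and $\varepsilon$, respectively. Summing from the last step backwards, their products total at most $q^b\varepsilon^{|I|}$ for each skeleton. For $b>ta$,

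$$\binom{an}bq^b\le(enq/t)^b\le\lambda^b.$$

For an empty root, sum over $I\subseteq[n]$. The expected number of valid records with parameters $a$ and $b>ta$ is at most

$$(1+\varepsilon)^n\,\zeta^{-a}\lambda^b. \tag{8}$$

For a singleton root, the first step is a link anchored at the root. Summing over roots replaces one factor $q$ by $\sum_sw(\{s\})\le2\varepsilon/z$. The steps remove $a-1$ experts, so the corresponding bound is

$$(2\varepsilon/q)\,z^{-a}\lambda^b. \tag{9}$$

**Step 3: Bounding the surplus.** The later cascades of any $S$ give distinct valid records with singleton roots. By (9) and (6), the expected total surplus of all such records is at most

$$\frac{2\varepsilon}q\sum_{a\ge1}(\lambda^t/z)^a\sum_{u\ge1}u\lambda^u\le\frac{4\varepsilon\lambda}q\le11\varepsilon n.$$

Let $u_0=\lceil\varepsilon n\rceil$. By (8) and (6), the probability that some valid record with empty root and $1\le a\le k$ has surplus at least $u_0$ is at most

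$$e^{\varepsilon n}(z/\zeta)^k\sum_{a\ge1}2^{-a}\sum_{u\ge u_0}\lambda^u\le2(e\varepsilon/6)^{u_0}\le\varepsilon.$$

Surplus never exceeds $n$, and it is zero when $a=0$. Hence the largest surplus of a first cascade, over all $S$, has expectation at most $2\varepsilon n$. Now (7), (d) and $k\le n$ give $V(\mathcal F)\le tk+(12+1+11+2)\varepsilon n$. □

## C Proof of Main Lemmas and Theorems

### C.1 Proof of Lemma 1

Fix a value $\vartheta$ of $\theta_0$. With entropy in bits, put

$$\Delta=M-H(y\mid\theta_0=\vartheta),\qquad\iota_i(S)=1-H(y_i\mid\theta_S,\theta_0=\vartheta).$$

Each $\iota_i$ is nonnegative and increasing. Subadditivity gives $\sum_i\iota_i(S)\le\Delta+P|S|$.

Let $\mathcal F^{(i)}$ be generated by the sets $T$ with $|T|\le v$ and $\iota_i(T)\ge\varepsilon^2/2$. For a dropping layer, also require $T\subseteq J_{\rm T}(i)$. Let $\mathcal F=\mathcal F^{(i)}$ for a uniform key $i$. Markov's inequality gives

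$$\mathbb P[S\in\mathcal F]\le2\Delta/(\varepsilon^2M)+p|S|. \tag{10}$$

Given $\vartheta$ and the batch, $T_j$ is fixed and $\hat y_j$ is a function of $\theta_{T_j}$. By Pinsker's and Jensen's inequalities, the conditional expectation of $\hat y_jy_{x_j}$ is at most $\sqrt{2\iota_{x_j}(T_j)}$. This is below $\varepsilon$ unless $J_{\rm S}(x)\in\mathcal F^{(x_j)}$. The recall given $\vartheta$ is therefore at most $\varepsilon+V(\mathcal F)/n$.

Since $\Delta\ge0$ has mean at most $P_0$, we have $\Delta\le P_0/\varepsilon$ with probability at least $1-\varepsilon$. Some such $\vartheta$ has conditional recall at least $tk/n+\gamma-\varepsilon$. For it, (10) shows that $\mathcal F$ is limited, and $V(\mathcal F)\ge tk+(\gamma-2\varepsilon)n\ge tk+28\varepsilon n$. □

### C.2 Proof of Lemma 2

If $pN<2\varepsilon$, then $V(\mathcal F)\le n\,\mathbb P[[N]\in\mathcal F]\le3\varepsilon n$. Otherwise we verify (6) and apply Lemma 6. Since $tk\le n$, we have $pN\le\lambda N/k$, and so $pN\lambda^t\le\lambda^rN/k$.

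(i) Use Lemma 4 with both parameters equal to $\varepsilon^2/(\Lambda pN)$. We have $pN\lambda^t\le\varepsilon^2/(36\Lambda)$ and $\lambda\le\varepsilon/6$, which give (6).

(ii) Use Lemma 4 as stated. The first inequality of (6) follows from $pN\lambda^t\le\varepsilon^2/36$. Since $k/n\le2/r$, we have $\Lambda^{k/(\varepsilon n)}\le(N/k)^{1/r}$, which gives the second.

(iii) Use Lemma 5. Here $\lambda^t\le\varepsilon/(6v)$ and $\lambda\le\varepsilon/6$. □

### C.3 Proof of Theorem 1

If $M<2(P_0+1)/\varepsilon^4$, both claims hold because $nP/r\ge1$. Otherwise, Lemma 1 and Lemma 2(i) force $\lambda>\frac\varepsilon6(\Lambda N/k)^{-1/r}$. Equivalently,

$$M<360\,\varepsilon^{-3}\,\frac{nP}t\,(\Lambda N/k)^{1/r}.$$

This proves (3), as $t\ge r/2$ and $\varepsilon\ge\gamma/31$. Using Lemma 2(ii) instead deletes $\Lambda$.

For an adaptive network, it suffices to reprove Lemma 1. Given $y$, say that $S$ *determines* key $i$ if all label vectors with the same $(\theta_0,\theta_S)$ agree at $i$. All these vectors produce the same run on any batch for which $S$ is the set read. So a nonzero answer requires that the set read determine the key.

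A value of $(\theta_0,\theta_S)$ that determines $d$ keys has probability at most $2^{-d}$. Hence the probability that $S$ determines more than

$$P_0+\log_2(e/\varepsilon)+|S|(P+\log_2N)$$

keys is at most $N^{-|S|}\varepsilon/e$. These probabilities sum over $S$ to at most $\varepsilon$. Fix $y$ outside all these events with conditional recall at least $tk/n+\gamma-\varepsilon$. For a uniform key, let $\mathcal F$ be generated by its determining sets of size at most $k$. It is limited, because $P\ge\log_2N$ and $M\ge2(P_0+1)/\varepsilon^4$. It also satisfies $V(\mathcal F)\ge tk+28\varepsilon n$. □

### C.4 Proof of Theorem 2

Use $G=\lceil(1-\alpha)k\rceil\le k$ groups of equal size. Since $(G-1)(r-1)\le\alpha(1-\alpha)n$, the quantity (2) at $n'=n$ is at least $(\alpha+\kappa)n$, where

$$\kappa=\min\{rk/n-\alpha,\ (1-\alpha)^2\}\ge0.$$

**Proof of (i).** Use the layout of Section 2.2 with $\ell=\max\{r,\lfloor(r/e)(N/G)^{1/r}\rfloor\}$ shards per group, each containing $\lfloor P/r\rfloor$ keys. It needs $G\binom\ell r\le N$ experts and answers at least $\alpha n$ tokens of every batch. The number of keys is

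$$G\ell\lfloor P/r\rfloor\ge\frac{GP}{4e}(N/G)^{1/r}\ge\frac{1-\alpha}{11}\,kP(N/k)^{1/r}.$$

**Proof of (ii).** Now $\kappa>0$. A linear score can mistake two tokens in one shard for tokens in two different shards. We use unequal shard sizes to make such mistakes rare.

Put $\mu=n/((1-\alpha)k)$. Choose an integer $m_0$, and then an integer $D\ge2$, such that

$$\mu/m_0+m_0^2/D+r\,m_0^2e^{\mu m_0}/D\le\kappa. \tag{11}$$

Put $h=2^{m_0+1}$ and $Q=m_0^2D^{m_0h}$. These constants depend only on $\alpha$ and $n/k$. Let $\ell\ge DQ$ be an integer with $kQ\ell^r\le N$. Each group is an interval consisting of $D^h\ell$ *atoms*, each of $\lfloor P/(rD^h)\rfloor$ consecutive keys. For $P\ge rD^h$,

$$M\ge G\ell P/(2r). \tag{12}$$

*Experts.* For $1\le m\le m_0$ and $i\in[m]$, let $a_i=2^m+2^{i-1}\le h$. A *template* in a group is a sequence of disjoint intervals $I_1<\dots<I_m$, where $I_i$ is one of the $D^{a_i}$ equal parts of the group. Cut $[m]$ into consecutive blocks of size $r$, the last possibly shorter.

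An expert is specified by a template, one block $\beta$, and, for each $i\in\beta$, one of the $\ell$ equal parts $C_i$ of $I_i$. For $i\notin\beta$, put $C_i=I_i$. The expert stores the labels of $\bigcup_{i\in\beta}C_i$, which take at most $P$ bits. There are at most $Q$ template–block pairs per group, and so at most $GQ\ell^r\le N$ experts. Any remaining experts output zero and receive batch score $-1$.

Embed a key by concatenating the one-hot vectors of its atom and of its offset in that atom. For each stored atom and each sign, use one ReLU neuron with that sign as its output weight. Its input weights are $0$ on that atom and $-1$ on the other atoms. They are $1$ on offsets whose label in that atom has the given sign, and $0$ on other offsets. The expert then outputs $y_i$ on a stored key $i$ and $0$ elsewhere. Its token-level score is $1$ on stored atoms and $0$ elsewhere.

*Batch scores.* For a given expert, let $c_i$ count the tokens in $C_i$, and let $c_0$ count the other tokens in its group. Put $X=\sum_{i\in\beta}(c_i-1)$, $Y=\sum_{i=1}^ma_i(c_i-1)$ and $L=nh$. Its score is

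$$LX+Y-nLc_0+|\beta|/(r+1).$$

This is affine in the atom counts. Spreading the constant term equally over the $n$ tokens puts it in the form (1). No router weight depends on the labels.

Call the expert *matching* if $c_0=0$ and $c_1=\dots=c_m=1$. Its score is then $|\beta|/(r+1)\in(0,1)$. Call any other expert with nonnegative score *spurious*.

*Spurious experts are rare.* First, $Y=0$ forces $c_1=\dots=c_m=1$. Indeed, $\sum a_ic_i=(m+1)2^m-1$ implies $\sum c_i\le m$ and $\sum c_i2^{i-1}\equiv-1\pmod{2^m}$. A sum of at most $m$ powers of two can have $m$ binary ones only if it consists of $m$ distinct powers.

Next, $X\le n-1$ and $-m_0h\le Y<L$. So a spurious expert has $c_0=0$, and either $X\ge1$, or $X=0$ and $Y\ge1$. In both cases $\ell^{-X}D^{-Y}\le1/D$. By the multinomial formula, such a count vector has probability at most

$$\prod_{i=1}^m\frac{(n|C_i|/M)^{c_i}}{c_i!}\le\frac1D\,D^{-\sum_ia_i}\,\ell^{-|\beta|}\prod_{i=1}^m\frac{\mu^{c_i}}{c_i!}.$$

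For a given group, $m$ and $\beta$, there are at most $D^{\sum_ia_i}\ell^{|\beta|}$ experts. Summing over experts and count vectors, the expected number of spurious experts is at most $Gm_0^2e^{\mu m_0}/D$.

*Recall.* Call a group *good* if, for some template, each interval contains exactly one token and the group contains no others. The sorted tokens then determine the template, and each block has exactly one matching expert. Other groups have no matching expert.

A nonempty group is good if it has at most $m_0$ tokens and they lie in distinct parts of its division into $D$ equal parts. By Markov's inequality and a union bound, a token's group fails to be good with probability at most $\mu/m_0+m_0^2/D$.

The router ranks matching experts by block size, and each spurious expert displaces at most one block. By (2), (11) and $G\le n$, the loaded matching experts store at least $\alpha n$ tokens in expectation. Each stores at most $r$ tokens of the batch, so under expert choice it selects them all. Under re-routing, each of these tokens selects an expert that stores it. Gates are positive and no expert outputs a wrong sign, so the recall is at least $\alpha$.

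Taking $\ell=\lfloor(N/(kQ))^{1/r}\rfloor$ in (12), with $c$ sufficiently small, completes the proof. □

### C.5 Proof of Corollary 1

The case $\alpha n\le k$ was treated in Section 3.2. Otherwise, apply Theorems 1 and 2(i) with $r=\lceil\alpha n/k\rceil$ and $\gamma=\alpha-(r-1)k/n$, noting that $n/r\le k/\alpha$.

For the second claim, apply Theorem 1 with $r=\lfloor\alpha n/(2k)\rfloor+1$ and $\gamma=\alpha/2$. Together with Theorem 2(i), this gives

$$c_1(N/k)^{k/(2\alpha n)}\le\frac{M^*}{kP}\le c_2(N/k)^{2k/(\alpha n)},$$

where $c_1,c_2>0$ depend only on $\alpha$ and $v$. □

### C.6 Proof of Theorem 3

The argument of Appendix C.3, with Lemma 2(iii), gives (4).

In the construction for Theorem 2(ii), each key is stored by at most $Q\ell^{r-1}$ experts, because a stored key fixes one of the parts $C_i$ for each template and block. Take $\ell=\lfloor(v/Q)^{1/(r-1)}\rfloor$, which is at least $DQ$ when $c$ is small enough. Then $kQ\ell^r\le kv^{r/(r-1)}\le N$. The top-$v$ list of each key contains every expert that stores it, so dropping discards no useful expert. The recall is at least $\alpha$, and (12) gives $M\ge c\,kP\,v^{1/(r-1)}$. □
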